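# The Price of Index Policies in Battery-Operated Spectrum Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—A battery-operated secondary user senses exactly M ≥ 2 channels per slot and wants to deliver as much data as possible. A common multi-armed bandit design gives each channel an index computed from that channel's statistics and senses the M highest. We determine how far this design can be improved by changing the index. Suppose that all channels cost the same energy to probe. If every idle channel must be accessed and transmit energies vary by a factor κ, the best worst-case approximation factor of an index tends to κ as transmit energy grows relative to probing energy. An index that ignores energy already attains κ. If the user may decline to transmit, the best factor is exactly (1+√(5−4/M))/2, which increases to the golden ratio. If the user may also choose among K indices, the best factor valid for all M is an explicit constant β_K, and β_K − 1 ∼ (ln K)/K. The lower bounds force linear data volume loss for learning algorithms that settle on indices strictly increasing in the idle probability. In particular, a previously claimed logarithmic loss bound for the throughput-to-energy index fails at M = 2.**

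***Index Terms*—Dynamic spectrum access, Multi-armed bandit, Energy constraint, Index policy, Lower bound.**

## I. INTRODUCTION

A secondary user (SU) in a cognitive radio Internet of Things spends energy both to find an idle channel and to transmit on it. When the SU runs on a battery, its lifetime data volume is set by the energy it needs per delivered packet. It is therefore natural to learn each channel's throughput-to-energy ratio and to sense the channels with the largest ratios. The algorithm π-EC of [1] does this, and Theorem 1 of [1] asserts a data volume loss of $O(\ln\mathcal E)$ for an energy budget $\mathcal E$.

When several channels are sensed together, however, the value of a channel depends on its companions. A rarely idle channel is a good companion for an excellent one, because it leaves the battery to that channel. Among mediocre channels it is a poor choice. This paper measures what that dependence costs any rule that scores channels separately.

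### A. Related Works

For budgeted bandits with one play per slot, ratio indices achieve logarithmic regret even when reward and cost are correlated [2]. For multiple plays, Xia et al. [3] obtain sublinear regret by maximizing a ratio of sums over all sets of arms. Zhou and Tomlin [4] rank arms by their individual ratios and measure regret against the set of individually best arms.

It is classical that the individually best ratios need not form the best set, and that the best set can be found by searching for a common price [5], [6]. We use that price representation. These works do not determine what the best possible per-arm index can guarantee.

Our question is closest to the test-score framework of Kleinberg and Raghu [7] and Sekar et al. [8]. They prove approximation and impossibility results for choosing a team by individual scores, mainly under submodular objectives. Approximation by a small family of candidates is studied as a portfolio problem in [9], and limitations of local indices in bandit algorithms are the subject of [10].

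The option to decline a costly transmission comes from Chen, Zhao and Swami [11]. Our optimal indices for that model are reservation prices in the sense of Weitzman [12], computed with a reduced inspection cost. Dughmi et al. [13] show that batching boxes in Weitzman's order can fail in a different search problem, in which only one prize is kept.

### B. Motivation and Contributions

A counterexample to one index leaves open that another would work. We therefore prove lower bounds against all indices, and against all families of $K$ indices from which the best member may be chosen for each network. Taking $K=2^b$ models a controller that knows the network and announces $b$ bits before the channels are scored. With equal probing energies, the results are as follows.

1. Under the compulsory access of [1], let transmit energies lie within a factor $\kappa$ of each other and be large relative to probing energy. The optimal factor for one index tends to $\kappa$. For $K$ indices it is asymptotically between $\kappa^{1/K}$ and $\kappa^{1/K}+1$ (Theorem 1).
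2. Under optional access, we find the optimal factor for one index for every $M\ge2$. This result also covers unequal probing energies (Theorem 2).
3. Under optional access, we find for every $K$ the optimal factor that holds uniformly in $M$ (Theorem 3).

Theorem 4 transfers these bounds to learning with unknown statistics. The lower bounds concern the index design. They do not apply to algorithms that optimize the set jointly, such as that of [3].

### C. Organizations and Notations

Section II gives the model, Section III the algorithm and theorems, and Section IV numerical examples. Section V concludes, and the appendices contain the proofs. We write $u_+=\max\{u,0\}$ and $p=1-1/M$.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

There are $N$ channels, independent of each other and across slots. The *type* of channel $i$ consists of:

- a probing energy $s_i\in[1,\sigma]$, so that $\sigma=1$ means equal probing energies;
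- an idle probability $\theta_i\in(0,1]$;
- the law of the energy $X_i>0$ needed to send one packet when the channel is idle.

Each $X_i$ takes finitely many values. The SU does not know $\theta_i$ or the law of $X_i$.

### B. Transmission Process

In every slot the SU senses a set $\mathcal C$ of exactly $M$ channels, where $2\le M<N$. It pays $\sum_{i\in\mathcal C}s_i$, sees which of these channels are idle, and observes $X_i$ on each idle one. We consider two access rules.

1) *Compulsory access:* The SU sends a packet on every idle channel in $\mathcal C$. This is the model of [1], with $s_i$ covering selection and sensing, and $X_i$ covering estimation, transmission and acknowledgment.

2) *Optional access:* After observing $X_i$, the SU may decline to transmit, in which case it does not pay $X_i$.

The process ends with the slot in which the total energy spent reaches $\mathcal E$.

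### C. Problem Formulation

Let $U^\pi(\mathcal E)$ be the expected number of packets delivered by algorithm $\pi$. Let $U^*(\mathcal E)$ be its supremum over algorithms that know all types. The data volume loss is $U^*(\mathcal E)-U^\pi(\mathcal E)$.

An *index* $I$ is a real function of a channel's type. It may depend on $M$ and on the class of networks considered. It is *regular* if it is strictly increasing in $\theta$ when the rest of the type is fixed. The ratio index $\theta/(s+\theta\,\mathbb E X)$ of [1] is regular.

A *top set* of $I$ is a set of $M$ channels with the largest values of $I$. An algorithm *follows* $I_1,\dots,I_K$ on a network if it senses a top set of one of them in all but $o(\mathcal E)$ slots in expectation. Such an algorithm may switch among the indices adaptively and use any permitted access rule.

**Lemma 1:** Suppose that an algorithm first senses every channel, and afterwards senses in slot $t$ the $M$ channels with the largest values of
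$$\hat I_i+\sqrt{\alpha_1\ln t/T_i(t)},\qquad \alpha_1>0 .$$
Here $T_i(t)$ counts the observations of channel $i$, and $\hat I_i$ is a real-valued estimate from those observations that converges almost surely to the channel's index value. Then the algorithm follows $I$ on every network.

*Proof:* See Appendix A. ■

Thus π-EC, with its estimators read as sample means, follows the ratio index.

### D. Performance Benchmark

If a packet is worth $\lambda\ge0$ units of energy, define
$$f_i(\lambda)=1-s_i+\begin{cases}\theta_i\,\mathbb E(\lambda-X_i),&\text{compulsory access},\\ \theta_i\,\mathbb E(\lambda-X_i)_+,&\text{optional access}.\end{cases}$$
Let $\lambda(\mathcal C)$ be the unique solution of $\sum_{i\in\mathcal C}f_i(\lambda)=M$, and let $\lambda^*=\min_{\mathcal C}\lambda(\mathcal C)$. The sum is strictly increasing wherever it is positive, so
$$\sum_{i\in\mathcal C}f_i(\lambda)-M\quad\text{has the sign of}\quad\lambda-\lambda(\mathcal C).\tag{1}$$
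Under compulsory access,
$$\lambda(\mathcal C)=\frac{\sum_{i\in\mathcal C}(s_i+\theta_i\mathbb EX_i)}{\sum_{i\in\mathcal C}\theta_i}.\tag{2}$$
Under either rule, $\lambda(\mathcal C)$ is the least energy per packet attainable with $\mathcal C$.

**Lemma 2:** We have $U^*(\mathcal E)=\mathcal E/\lambda^*+O(1)$. If $\pi$ senses sets with $\lambda(\mathcal C)\ge\lambda_0$ in all but $o(\mathcal E)$ slots in expectation, then $U^\pi(\mathcal E)\le\mathcal E/\lambda_0+o(\mathcal E)$.

*Proof:* See Appendix A. ■

For a class of networks, we accordingly define the *price of $K$ indices* as
$$P(K,M)=\inf_{I_1,\dots,I_K}\ \sup\ \min_{1\le k\le K}\frac{\lambda(G_k)}{\lambda^*}.$$
The supremum is over networks in the class and top sets $G_k$ of $I_k$. For regular indices, our lower bounds hold for every choice of top sets, so they do not rely on unfavorable tie-breaking.

## III. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

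### A. Algorithm Design

Consider optional access. For $y\in(0,1]$, let $z_i(y)$ be the unique solution of $f_i(z)=y$. Define the *discounted index*
$$J_y(i)=\frac1{z_i(y)}=\max_{q\ge0}\frac{\theta_i\,\mathbb P(X_i\le q)}{s_i-(1-y)+\theta_i\,\mathbb E[X_i;\,X_i\le q]}.$$
This is the channel's best throughput-to-energy ratio after its probing energy is reduced by $1-y$. It is regular.

To choose $K$ values of $y$, take $\beta>1$, put $\delta=\beta-1$, and set
$$y_1=\frac1\beta,\qquad y_{k+1}=\begin{cases}\dfrac{y_k(y_k-\delta)}{\beta y_k-\delta},&y_k>\delta,\\[2mm]0,&y_k\le\delta.\end{cases}\tag{3}$$

**Lemma 3:** For each $K\ge1$, exactly one $\beta=\beta_K\in(1,2)$ gives $y_K=\delta$. For this value, $1>y_1>\dots>y_K>y_{K+1}=0$. Moreover, $\beta_1=(1+\sqrt5)/2$ and $\beta_K-1\sim(\ln K)/K$ as $K\to\infty$.

*Proof:* See Appendix A. ■

**Algorithm 1** (given indices $I_1,\dots,I_K$)

1. Sense the channels in rotation until each has at least $\sqrt{\mathcal E}$ observations, and form their empirical types.
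2. For each $k$, compute an empirical top set $G_k$ and its empirical energy per packet $\hat\lambda(G_k)$.
3. Let $G$ be the set with the smallest $\hat\lambda(G_k)$, and sense $G$ in all remaining slots. Under optional access, transmit on an idle channel exactly when $X_i\le\hat\lambda(G)$.

### B. Performance Analysis on Data Volume Loss

We begin with the access rule of [1].

**Theorem 1:** Consider compulsory access with $\sigma=1$ and all transmit energies in $[x,\kappa x]$, where $\kappa>1$. For all $M\ge2$, $K\ge1$ and $x>0$,
$$P(K,M)\le1+(\kappa-1)\kappa^{1/K-1}<\kappa^{1/K}+1 .$$
For fixed $M$, $K$ and $\kappa$,
$$\liminf_{x\to\infty}P(K,M)\ge\kappa^{1/K}.$$
In particular, $P(1,M)\to\kappa$ as $x\to\infty$, and the index $I=\theta$ guarantees the factor $\kappa$.

*Proof:* See Appendix C. ■

In this regime, no energy-aware index has a better worst case than the index that ignores energy. Optional access removes the dependence on $\kappa$.

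**Theorem 2:** Consider optional access with probing energies in $[1,\sigma]$ and unrestricted transmit energies. For every $M\ge2$, the price $P(1,M)$ equals the positive root $\gamma$ of
$$\gamma=1+p\left(\sigma-1+\frac1\gamma\right).\tag{4}$$
It is attained by $J_{1/\gamma}$. For $\sigma=1$,
$$P(1,M)=\frac{1+\sqrt{5-4/M}}2 .$$

*Proof:* See Appendix D. ■

**Theorem 3:** Consider optional access with $\sigma=1$ and unrestricted transmit energies. For every $K\ge1$,
$$\sup_{M\ge2}P(K,M)=\lim_{M\to\infty}P(K,M)=\beta_K .$$
The indices $J_{y_1},\dots,J_{y_K}$ given by (3) with $\beta=\beta_K$ guarantee this factor for every $M$.

*Proof:* See Appendix E. ■

We now return to unknown statistics. In the settings of Theorems 1, 2 and 3, let $P_-$ denote $\kappa^{1/K}$, $\gamma$ and $\beta_K$, respectively, with $K=1$ in the second case. Let $P_+$ be the corresponding upper bound. Then $P_+=P_-$ except in Theorem 1 with $K\ge2$.

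**Theorem 4:** In each of the three settings, the following hold.

(i) Fix $1<c<P_-$, and take $x$ large enough in Theorem 1 or $M$ large enough in Theorem 3. For any $K$ regular indices, there is a network on which every algorithm that follows them satisfies
$$\limsup_{\mathcal E\to\infty}U^\pi(\mathcal E)/U^*(\mathcal E)\le1/c .$$
Its data volume loss is therefore $\Omega(\mathcal E)$.

(ii) Run Algorithm 1 with the indices that give the upper bound. On every network in the class, it follows them and satisfies
$$\liminf_{\mathcal E\to\infty}U^\pi(\mathcal E)/U^*(\mathcal E)\ge1/P_+ .$$

*Proof:* See Appendix F. ■

### C. Complexity Analysis

With at most $L$ energy levels per channel, the empirical types occupy $O(NL)$ memory. Each $f_i$ is piecewise linear with at most $L$ breakpoints. For the indices used here, step 2 takes $O(KNL\log(NL))$ operations and is performed once. Each later slot takes $O(M)$ operations.

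## IV. NUMERICAL EXAMPLES

The numbers below are evaluations of the formulas above.

### A. Compulsory Access

We use the energy scale of the discrete model in [1]. Selection, sensing, estimation and acknowledgment are each charged 0.25 mJ, and a transmission lasts 95 ms at a power between 50 and 200 mW. In units of 0.5 mJ, we have $s=1$ and $10.5\le X\le39$. Let $M=2$ and consider three types.

| Type | $\theta$ | $X$ | Energy per packet when used alone |
|---|---|---|---|
| $H$ | 1 | 10.5 | 11.5 |
| $B$ | 1 | 39 | 40 |
| $A$ | 0.01 | 10.5 | 110.5 |

On the network $(H,B,A)$, the ratio index selects $\{H,B\}$, which needs 25.75 units per packet by (2). The unique optimal set $\{H,A\}$ needs about 12.48. By Lemmas 1 and 2, π-EC asymptotically delivers less than 49% of the optimal data volume.

Hence Theorem 1 of [1] fails for $M=2$. Its proof assumes in Eq. (30) that the selected set maximizes a set-level index, whereas the algorithm sorts individual indices.

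At these parameters no other index guarantees one half either. If $I(A)\ge I(B)$, then $\{A,A\}$ is a top set of $(A,A,B,B)$ and needs 110.5 units against 40. If $I(A)<I(B)$, then every top set of $(H,B,B,A)$ needs at least 25.75 units against about 12.48.

### B. Optional Access

For $\sigma=1$, the price of one index is 1.366, 1.457 and 1.5 at $M=2$, 3 and 4. The optimal guarantees that hold uniformly in $M$ are as follows.

| $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\beta_K$ | 1.618 | 1.389 | 1.300 | 1.250 |
| Fraction of optimal data volume | 61.8% | 72.0% | 76.9% | 80.0% |

## V. CONCLUSION

When several channels share one battery, scoring them separately can lose a constant fraction of the data volume, whichever index is used. With equal probing energies, the worst-case factor of the best index is the full spread of transmit energies under compulsory access, and at most the golden ratio under optional access. In the latter model, a factor $1+\epsilon$ for all $M$ requires $(1+o(1))\epsilon^{-1}\ln(1/\epsilon)$ indices as $\epsilon\to0$, and that many suffice. For $K\ge2$, the exact price under compulsory access and the exact price at fixed $M$ under optional access remain open.

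## APPENDIX A: PROOFS OF LEMMAS 1–3

*Proof of Lemma 1:* Run the sensing rule indefinitely. A channel sensed finitely often has a score of order $\sqrt{\ln t}$, while a channel sensed infinitely often has a score $o(\sqrt{\ln t})$. The former would eventually outrank the latter. So almost surely every channel is sensed infinitely often, and all estimates converge.

Whenever the sensed set is not a top set, some sensed channel $i$ has a strictly smaller index value than some unsensed channel. For large $t$, its bonus must then exceed half the smallest positive gap between index values. This forces $T_i(t)=O(\ln t)$. Hence, almost surely, only $O(\ln n)$ of the first $n$ slots are exceptional. By bounded convergence their expected number is $o(n)$. The lifetime is at most $\mathcal E/M+1$, which completes the proof. ■

*Proof of Lemma 2:* Let $D_t$ and $c_t$ be the packets delivered and the energy spent in slot $t$. Given the past and the sensed set $\mathcal C$,
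$$\mathbb E[\lambda D_t-c_t]\le\sum_{i\in\mathcal C}f_i(\lambda)-M.\tag{5}$$
Equality holds under compulsory access, and under optional access with threshold $\lambda$.

The lifetime is a bounded stopping time, and the total energy spent is $\mathcal E+O(1)$. Sum (5) over the lifetime with $\lambda=\lambda_0$. By (1), only the exceptional slots contribute positively, each by $O(1)$. This proves the second claim.

Taking $\lambda=\lambda^*$ gives $U^*\le\mathcal E/\lambda^*+O(1)$. Always sensing an optimal set, with threshold $\lambda^*$ under optional access, gives the reverse inequality. ■

*Proof of Lemma 3:* For $y_k>\delta$, recursion (3) reads
$$\frac{y_k}{y_{k+1}}=\beta+\frac{\delta^2}{y_k-\delta}.\tag{6}$$
So $y_{k+1}$ is continuous in $(\beta,y_k)$, nondecreasing in $y_k$ and nonincreasing in $\beta$. It follows that $y_K-\delta$ is continuous and strictly decreasing in $\beta$. It tends to 1 as $\beta\downarrow1$ and is negative at $\beta=2$, so it has a unique zero.

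At that zero $y_K>0$, so all earlier terms exceed $\delta$, and they decrease strictly by (6). For $K=1$ the equation is $1/\beta=\beta-1$.

By (6), $\delta\le\beta^{-K}$. Thus $K\ln\beta\le\ln(1/\delta)$, and $\delta\to0$ as $K\to\infty$. Now fix $C>1$. While $y_k\ge C\delta$, the ratio (6) is at most $1+\delta C/(C-1)$. The sequence falls from $1/\beta$ to below $C\delta$ in fewer than $K$ steps, so
$$K\delta\,\frac C{C-1}\ge\ln\frac1{\beta C\delta}.$$
Since $C$ is arbitrary, $K\delta\sim\ln(1/\delta)$, which gives $\delta\sim(\ln K)/K$. ■

## APPENDIX B: PRELIMINARY CONCLUSION FOR THE LOWER BOUNDS

**Lemma 4:** Given types $A,B_1,\dots,B_K$ and indices $I_1,\dots,I_K$, there is $j\in\{1,\dots,K+1\}$ with the following property. Take any network with at least $M$ copies of each of $A,B_1,\dots,B_{j-1}$ and no copy of $B_{j+1},\dots,B_K$. Then each index has a top set for which one of the following holds:

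- (α) $j\ge2$, and the set contains no copy of $A$;
- (β) $j\le K$, and the set contains no copy of $B_1,\dots,B_K$.

If no index ties $A$ with any $B_l$, this holds for every top set.

*Proof:* Let $j_k$ be the least $l\le K$ with $I_k(B_l)\ge I_k(A)$, or $K+1$ if there is none. Choose $j$ different from all of $j_1,\dots,j_K$.

If $j_k<j$, then $M$ copies of $B_{j_k}$ rank at least as high as $A$. Some top set therefore avoids $A$, and all do if there is no tie. If $j_k>j$, then each of $B_1,\dots,B_K$ that is present ranks strictly below $M$ copies of $A$, so no top set contains it. ■

In each application below, the idle probability of $A$ may be any point of an interval. For regular indices, each pair $(k,l)$ produces a tie at no more than one point, and we avoid those points. The lower bounds then hold for every top set.

## APPENDIX C: PROOF OF THEOREM 1

*Upper bound.* Put $\lambda_k=x\kappa^{k/K}$. Use the indices $I_k(i)=f_i(\lambda_k)$ for $1\le k<K$, and $I_K(i)=\theta_i$. Let $S$ be an optimal set. By (2), $\lambda^*>\lambda_0=x$.

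Suppose that $\lambda_{k-1}<\lambda^*\le\lambda_k$ for some $k<K$. Then
$$\sum_{i\in G_k}f_i(\lambda_k)\ge\sum_{i\in S}f_i(\lambda_k)\ge M .$$
Hence $\lambda(G_k)\le\lambda_k\le\kappa^{1/K}\lambda^*$, which is within the claimed bound.

Otherwise $\lambda^*>\lambda_{K-1}$. By (2),
$$\lambda(G_K)\le\kappa x+\frac M{\sum_{G_K}\theta_i}\le\kappa x+\frac M{\sum_S\theta_i}\le\lambda^*+(\kappa-1)x .$$
Dividing by $\lambda^*$ gives the bound.

*Lower bound.* Let $x>1$ and $\eta=x^{-1/(K+1)}$. For $1\le l\le K+1$, type $B_l$ has idle probability $\eta^{l-1}$ and transmit energy $x_l=x\kappa^{(K+1-l)/K}$. Type $A$ has transmit energy $x$ and idle probability in $(0,\eta/x]$.

Take $j$ from Lemma 4. The network has $M$ copies of each of $A,B_1,\dots,B_{j-1}$ and one copy of $B_j$. Using $B_j$ with $M-1$ copies of $A$ shows that
$$\lambda^*\le x_j+M\eta^{-K}\le(1+M\eta)x_j .$$

In case (β), the top set consists of copies of $A$, so its energy per packet is at least $x/\eta\ge x_j/(\kappa\eta)$.

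In case (α), the top set contains at most one copy of $B_j$. Since $M\ge2$, it also contains some $B_l$ with $l<j$. Channels with transmit energy at least $x_{j-1}$ therefore carry at least a fraction $1/(1+\eta)$ of its total idle probability. By (2), its energy per packet is at least $\kappa^{1/K}x_j/(1+\eta)$.

Consequently,
$$P(K,M)\ge\frac1{1+M\eta}\min\left\{\frac1{\kappa\eta},\ \frac{\kappa^{1/K}}{1+\eta}\right\},$$
and the right side tends to $\kappa^{1/K}$ as $x\to\infty$. ■

## APPENDIX D: PROOF OF THEOREM 2

For the upper bounds here and in Appendix E, rescale the argument of all $f_i$ so that $\lambda^*=1$. An optimal set $S$ then satisfies $\sum_Sf_i(1)=M$. Under optional access, each $f_i$ is convex and nondecreasing, with $1-\sigma\le f_i(0)\le0$. Convexity gives
$$f_i(c\lambda)\ge cf_i(\lambda)\qquad\text{for }c\ge1.\tag{7}$$
Let $z(y)$ be the $M$-th smallest of the numbers $z_i(y)$. For any top set $G$ of $J_y$,
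$$f_i(z(y))\ge y\ \ (i\in G),\qquad f_i(z(y))\le y\ \ (i\notin G).\tag{8}$$

**Lemma 5:** Let $\beta>1$, let $G$ be a top set of $J_y$, and write $z=z(y)$. Then $\lambda(G)\le\beta$ in each of these cases:

- (a) $z\le\beta y$;
- (b) $1\le z\le\beta$;
- (c) $z>\beta$ and $\beta\ge1+p(y+\sigma-1)$.

*Proof:* By (1), it suffices to show that $\sum_Gf_i(\beta)\ge M$.

(a) By (7) and (8), each $i\in G$ has $f_i(\beta)\ge\beta y/z\ge1$.

(b) Each $i\in G\setminus S$ has $f_i(\beta)\ge\beta y/z$. Each $i\in S\setminus G$ has $f_i(1)\le y/z$. Each $i\in S\cap G$ has $f_i(\beta)\ge\beta f_i(1)$. Since $|G\setminus S|=|S\setminus G|$, we obtain $\sum_Gf_i(\beta)\ge\beta M$.

(c) Each $i\notin G$ has $\beta f_i(1)\le f_i(\beta)\le y$, and so $f_i(1)<1$. Hence $S$ meets $G$, and $m=|S\setminus G|\le M-1$. Apply (7) on $S\cap G$ and the bound $f_i\ge1-\sigma$ on $G\setminus S$. This gives
$$\sum_{i\in G}f_i(\beta)\ge\beta M-my-m(\sigma-1)\ge M .\qquad■$$

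*Upper bound.* The root $\gamma$ of (4) exceeds 1. With $\beta=\gamma$ and $y=1/\gamma$, the three cases of Lemma 5 cover every value of $z$.

*Lower bound.* Let $y=1/\gamma$ and $h=(1+(M-1)\sigma)/y$. Take $\Lambda>h$ and $a\in[1-1/\Lambda,1]$. Write prices as $\lambda=1+\Lambda u$ with $u\ge0$, and use the following types.

| Type | $s$ | $\theta$ | $X$ | $f(1+\Lambda u)$ |
|---|---|---|---|---|
| $A$ | 1 | $a/\Lambda$ | 1 | $au$ |
| $B_1$ | $\sigma$ | 1 | $1+\Lambda y$ | $\Lambda(u-y)_++1-\sigma$ |
| $H$ | 1 | $h/\Lambda$ | 1 | $hu$ |

Apply Lemma 4 with $K=1$.

If $j=1$, use $M$ copies each of $A$ and $B_1$. The top set consists of copies of $A$ and has $u\ge1$. The copies of $B_1$ have $u=y+\sigma/\Lambda$. As $\Lambda\to\infty$, the ratio of the two prices tends to $1/y=\gamma$.

If $j=2$, add one copy of $H$ to this network. At $u=y$, a top set without $A$ has
$$\sum f_i\le hy-(M-1)(\sigma-1)=M ,$$
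so its price has $u\ge y$. The set consisting of $H$ and $M-1$ copies of $A$ has $u=M/(h+(M-1)a)$. In the limit $\Lambda\to\infty$, the ratio is at least
$$\frac{y(h+M-1)}M=1+p(\sigma-1+y)=\gamma .\qquad■$$

## APPENDIX E: PROOF OF THEOREM 3

Throughout, $\sigma=1$, $\beta=\beta_K$ and $\delta=\beta-1$. In particular, all $f_i$ are nonnegative. For $1\le k\le K$, consecutive terms $w=y_k$ and $v=y_{k+1}$ of (3) satisfy the equivalent identities
$$(w-\delta)(w-v)=\delta vw,\qquad w(w-\beta v)=\delta(w-v).\tag{9}$$

*Upper bound.* Normalize $\lambda^*=1$ as in Appendix D. If $z(y_1)\le1$, Lemma 5(a) applies to $J_{y_1}$. If $z(y_K)\ge1$, Lemma 5(b) or (c) applies to $J_{y_K}$, because $1+py_K\le\beta$.

Otherwise there is $k<K$ such that $w=y_k$ and $v=y_{k+1}$ satisfy $z(v)<1\le z(w)$. If $z(w)\le\beta$, Lemma 5(b) applies. It remains to treat
$$z:=z(v)<1,\qquad z(w)>\beta .$$

Let $G$ and $G'$ be top sets of $J_w$ and $J_v$, respectively. We show that at least one of them has price at most $\beta$.

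By (7) and (8), all $M$ members of $G'$ have $f_i(zw/v)\ge w$. Thus $z(w)\le zw/v$, and so $z>\beta v/w$. Define
$$\mu=\frac{\delta z}{\beta-z}\in(0,1),\qquad Q=\frac{\delta\beta v}{\beta-z}.$$
Every $i\in G'$ has $f_i(\beta)\ge\beta v/z$. Combining this with $z>\beta v/w$ and (9) yields
$$\mu f_i(\beta)\ge Q\ge\frac{\delta vw}{w-v}=w-\delta\qquad(i\in G').\tag{10}$$

Choose bijections $g:S\to G$ and $g':S\to G'$ that fix $S\cap G$ and $S\cap G'$ pointwise, respectively. We claim that every $i\in S$ satisfies
$$\mu f_{g'(i)}(\beta)+(1-\mu)f_{g(i)}(\beta)\ge\beta f_i(1)-\delta .\tag{11}$$

1) *Case $i\notin G$.* Here $\beta f_i(1)\le f_i(\beta)\le w$, since $z(w)>\beta$. The left side of (11) is at least $w-\delta$ by (10).

2) *Case $i\in G\cap G'$.* The left side equals $f_i(\beta)$, which is at least $\beta f_i(1)$.

3) *Case $i\in G\setminus G'$.* Here $f_i(z)\le v$. Convexity at the points $z<1<\beta$ gives
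$$\beta f_i(1)\le\frac{\beta\delta}{\beta-z}\,v+\frac{\beta(1-z)}{\beta-z}\,f_i(\beta)=Q+(1-\mu)f_i(\beta).$$
By (10), this is at most the left side of (11).

Summing (11) over $S$ gives
$$\mu\sum_{i\in G'}f_i(\beta)+(1-\mu)\sum_{i\in G}f_i(\beta)\ge\beta M-\delta M=M .$$
One of the two sums is therefore at least $M$. By (1), $P(K,M)\le\beta$.

*Lower bound.* Let $\Lambda=\sqrt M$ and $a\in[1-1/\Lambda,1]$, and again write $\lambda=1+\Lambda u$.

Type $A$ has $\theta=a/\Lambda$ and $X=1$. For $1\le l\le K+1$, type $B_l$ has $\theta=1$ and $X=1+\Lambda y_l$. Put $H=B_{K+1}$. As functions of $u\ge0$,
$$f_A=au,\qquad f_{B_l}=\Lambda(u-y_l)_+,\qquad f_H=\Lambda u .$$
Take $j$ from Lemma 4.

If $j=1$, use $M$ copies each of $A$ and $B_1$. Every index selects the copies of $A$, which have $u\ge1$. The copies of $B_1$ have $u=1/\beta+1/\Lambda$. The ratio of the prices tends to $\beta$ as $M\to\infty$.

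If $j\ge2$, put
$$w=y_{j-1},\qquad v=y_j,\qquad\ell=\frac1w-1,\qquad h=\frac w{w-v}.$$
The network has $M$ copies of each of $A,B_1,\dots,B_{j-1}$. It also has two small groups, consisting of $\lfloor\ell\sqrt M\rfloor$ copies of $H$ and $\lfloor h\sqrt M\rfloor$ copies of $B_j$.

Evaluate the top sets from Lemma 4 at $u=w$. In case (α), the types $B_1,\dots,B_{j-1}$ contribute zero, so
$$\sum f_i\le M\big(\ell w+h(w-v)\big)=M .$$
In case (β), only $A$ and $H$ occur, so
$$\sum f_i\le M(w+\ell w)=M .$$
By (1), all $K$ top sets have price at least $1+\Lambda w$.

Now take both small groups and complete them to $M$ channels with copies of $A$. This is possible for large $M$, since the groups have $O(\sqrt M)$ members. As $M\to\infty$, the average of $f_i$ over this set converges to
$$\frac uw+h(u-v)_+ .$$
This function is strictly increasing. By (9), $w/\beta>v$, and the value at $u=w/\beta$ is
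$$\frac1\beta+\frac{w(w-\beta v)}{\beta(w-v)}=\frac{1+\delta}\beta=1 .$$
Hence $\lambda^*\le1+\Lambda(w/\beta+o(1))$, and the ratio is at least $\beta-o(1)$.

The error term is uniform in $a$ and in the finitely many values of $j$, so it does not depend on the indices. Therefore $P(K,M)\ge\beta-o(1)$ as $M\to\infty$. ■

## APPENDIX F: PROOF OF THEOREM 4

(i) Appendices B–E give a network in which every top set of each of the $K$ regular indices has price at least $c\lambda^*$. Apply Lemma 2 with $\lambda_0=c\lambda^*$.

(ii) Step 1 of Algorithm 1 uses $O(\sqrt{\mathcal E})$ energy, and the empirical types converge in probability to the true types. The indices used in the upper bounds, and every $\lambda(\mathcal C)$, are continuous in the idle probabilities and in the probabilities of the energy levels.

With probability tending to one, the empirical network belongs to the class, so $\hat\lambda(G)\le P_+\hat\lambda^*$. There are finitely many sets. Hence, with probability tending to one, $G$ is a true top set of one of the indices, $\lambda(G)\le P_+\lambda^*$, and $\hat\lambda(G)=\lambda(G)+o(1)$. In particular, the algorithm follows the indices.

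On this event, the equality case of (5) at $\lambda=\hat\lambda(G)$ has right side $o(1)$ in each remaining slot. Summing over the lifetime gives an expected volume of $\mathcal E/\lambda(G)-o(\mathcal E)$. This is at least $U^*(\mathcal E)/P_+-o(\mathcal E)$. ■
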